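# A Necessary and Sufficient Condition for Tikhonov-Regularization on the Cone of Nonnegative Functions to Keep the Rate $O(\alpha)$

Claude

*Autonomous unpublished manuscript*

Let $T$ be a bounded linear operator on $L^2(\Omega)$ for which $R(T^*T)$ is a Sobolev space (with suitable boundary conditions), and let $Tx=y$ have a solution $x_0\ge 0$. We prove that the Tikhonov-regularized solutions under the constraint $x\ge0$ converge with the rate $O(\alpha)$ for every nonnegative $x_0\in R(T^*T)$ if and only if $(T^*T)^{-1}$ is nonpositive off the diagonal. If this holds and the kernel of $(T^*T)^{-1}$ satisfies a standard size estimate, then the constrained error is at most a fixed multiple of the unconstrained error, for all $x_0\ge0$ and all $\alpha>0$. This covers numerical differentiation of any order and the source problem for the Poisson equation. For deconvolution with a Gamma density of shape parameter $s$, the condition holds exactly for $s\in(0,1]\cup[2,3]\cup[4,5]\cup\cdots$.

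## 1. INTRODUCTION

The unknown in an ill-posed linear equation
$$Tx=y$$
is often a density or a source strength, so that the solution $x_0$ lies in the cone
$$C:=\{x\in L^2(\Omega): x\ge 0\}.$$
One can then minimize $\|Tx-y\|^2+\alpha\|x\|^2$ over the whole space, with minimizer $x_\alpha$, or over $C$, with minimizer $x_{\alpha,C}$. If $x_0\in R(T^*T)$, then $x_\alpha$ converges with the rate $O(\alpha)$, which leads to the rate $O(\delta^{2/3})$ for data with error $\delta$ (cf. [8, 11]). We ask: *for which operators $T$ can the correct information $x_0\ge0$ be imposed without a loss of accuracy?*

Neubauer [15] proved for every closed convex set $C$ and attainable data that $x_0\in R(P_CT^*)$ yields the rate $o(\alpha^{1/2})$, where $P_C$ is the metric projector. He also reported that a convex constraint can destroy the rate $O(\alpha)$. His sufficient conditions for this rate require $x_0$ to be an interior point, or $\partial C$ to be flat or suitably curved near $x_0$. They do not apply to the cone of nonnegative functions, although densities are the motivating example of [15].

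The later results on projected source conditions in [3, 9] reach the rate $O(\delta^{1/2})$; see also [8, Section 5.4] and the survey [4]. Lorenz and Rösch [14] asked whether pointwise constraints spoil convergence rates, and gave conditions under which the constraints become inactive if $x_0$ keeps a positive distance from the bounds. The improved rates known in optimal control (cf. [5]) use a measure condition on the adjoint state, which vanishes for attainable data. Higher order source conditions for convex penalties are studied in [10, 16], but to our knowledge they have not produced the rate $O(\alpha)$ on the cone when $x_0$ has an arbitrary set of zeros.

We answer the question for operators that are smoothing of finite order (Definition 2.1). The answer is the following minimum principle:

*If $T^*Tw\ge0$, then $w\le0$ almost everywhere on every open set on which $T^*Tw$ vanishes.*

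In Section 2 we state our assumptions and the optimality conditions. In Section 3 we show that, under the minimum principle, unconstrained regularization almost preserves positivity. In Section 4 we deduce that $x_0\in R(T^*T)\cap C$ implies the rate $O(\alpha)$, and even $\|x_{\alpha,C}-x_\alpha\|=o(\alpha)$. Under an additional kernel estimate we obtain
$$\|x_{\alpha,C}-x_0\|\le c\,\|x_\alpha-x_0\|\qquad\text{for all }x_0\in C,\ \alpha>0. \tag{1.1}$$
The idea of comparing with a linear problem is taken from [15, (5.1)]. In Section 5 we show that, if the minimum principle fails, then both $O(\alpha)$ and $O(\delta^{2/3})$ fail for some $x_0\in R(T^*T)\cap C$, whatever the parameter choice. The main result is Theorem 5.4. Section 6 contains examples.

## 2. TIKHONOV-REGULARIZATION ON THE CONE

In all that follows, $\Omega$ is either $\mathbb R^d$ or a bounded domain in $\mathbb R^d$ with $C^\infty$-boundary (an interval if $d=1$). Let $X:=L^2(\Omega)$ and $Y$ be real Hilbert spaces, and let $T:X\to Y$ be bounded and linear. We write $u_\pm:=\max(\pm u,0)$, and $\|\cdot\|_G$ for the norm of $L^2(G)$.

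A *cutoff* is a function in $C^\infty(\mathbb R^d)$ which is bounded together with each of its derivatives and which, near $\partial\Omega$, is constant along the normals.

**DEFINITION 2.1.** $T$ is called *smoothing of order $s>0$* if $D:=R(T^*T)$ is a closed subspace of $H^{2s}(\Omega)$ which contains $C_0^\infty(\Omega)$ and is invariant under multiplication by cutoffs.

For $\Omega=\mathbb R^d$ this just means $R(T^*T)=H^{2s}(\mathbb R^d)$. From now on, $T$ is smoothing of order $s$, and $\sigma:=2s$. Then $T$ is injective, and
$$A:=(T^*T)^{-1}$$
is selfadjoint with domain $D$. By the closed graph theorem, $\|Au\|$ is equivalent on $D$ to the norm of $H^\sigma(\Omega)$. The minimum principle and the kernel estimate of the introduction read as follows.

**(M)** For all $u\in D\cap C$, we have $Au\le0$ a.e. on $\Omega\setminus\operatorname{supp}u$.

**(K)** There is a symmetric measurable function $k$ with $|k(t,t')|\le c|t-t'|^{-d-\sigma}$ such that, for all $u\in D$,
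$$Au(t)=\int_\Omega k(t,t')u(t')\,dt'\quad\text{a.e. on }\Omega\setminus\operatorname{supp}u.$$

If (K) holds, then (M) is equivalent to $k\le0$ a.e. If $A$ is a differential operator, both conditions hold with $k=0$.

We always assume that $y=Tx_0$ with $x_0\in C$. Let $S=S_\alpha:=\alpha(T^*T+\alpha I)^{-1}$. Then $0\le S\le I$, $S_\alpha\to0$ strongly as $\alpha\to0$, and
$$x_0-x_\alpha=Sx_0,\qquad \alpha A(I-S)=S,\qquad Su=\alpha(I-S)Au\quad(u\in D). \tag{2.1}$$

For data $y_\delta$ with $\|y_\delta-y\|\le\delta$, the constrained minimizer $x^\delta_{\alpha,C}$ is characterized by
$$(T^*Tx^\delta_{\alpha,C}+\alpha x^\delta_{\alpha,C}-T^*y_\delta,\;z-x^\delta_{\alpha,C})\ge0\quad\text{for all }z\in C. \tag{2.2}$$
By [15, Section 2],
$$\|x^\delta_{\alpha,C}-x_{\alpha,C}\|\le\delta\alpha^{-1/2},\qquad \|x_{\alpha,C}\|\le\|x_0\|,\qquad \lim_{\alpha\to0}x_{\alpha,C}=x_0. \tag{2.3}$$
We denote the error and the Lagrange multiplier by
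$$e_\alpha:=x_{\alpha,C}-x_0,\qquad g_\alpha:=x_{\alpha,C}+\alpha^{-1}T^*Te_\alpha .$$

**LEMMA 2.2.** *We have $g_\alpha\in C$, $g_\alpha x_{\alpha,C}=0$ a.e., and $x_{\alpha,C}-x_\alpha=Sg_\alpha$. Moreover,*
$$\|Sg_\alpha\|^2\le(Sx_0,g_\alpha)-(x_0,g_\alpha), \tag{2.4}$$
$$\|e_\alpha\|\ge\alpha\|x_0\|/(\alpha+\|T\|^2). \tag{2.5}$$

*Proof.* Since $C$ is a cone, (2.2) with $y_\delta=y$ gives $g_\alpha\ge0$ and $(g_\alpha,x_{\alpha,C})=0$. From $(T^*T+\alpha I)x_{\alpha,C}=T^*Tx_0+\alpha g_\alpha$ we get $x_{\alpha,C}=x_0-Sx_0+Sg_\alpha$. Taking the inner product with $g_\alpha$ and using $S^2\le S$, we obtain (2.4). Finally, $(g_\alpha,x_{\alpha,C})=0$ implies $\alpha\|x_{\alpha,C}\|\le\|T\|^2\|e_\alpha\|$, and (2.5) follows. ■

**LEMMA 2.3.** *Let $x_0\in D\cap C$ and $\alpha_n\to0$, and suppose that $\mu_n:=e_{\alpha_n}/\alpha_n$ converges weakly to $\mu$. Then $\mu\ge0$ a.e. on $\{x_0=0\}$, and $g:=x_0+T^*T\mu$ satisfies*
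$$g\in D\cap C,\qquad gx_0=0\ \text{a.e.},\qquad (Ag,g)\le(Ax_0,g).$$

*Proof.* Each $\mu_n$ is nonnegative on $\{x_0=0\}$, hence so is $\mu$. Since $g_{\alpha_n}\to g$ weakly and $x_{\alpha_n,C}\to x_0$ strongly, we have $g\in C$ and $(g,x_0)=0$. Furthermore,
$$(\mu_n,x_{\alpha_n,C})+\|T\mu_n\|^2=(\mu_n,g_{\alpha_n})=-(x_0,g_{\alpha_n})/\alpha_n\le0 .$$
Weak lower semicontinuity yields $(\mu,g)\le0$. This is the last assertion, because $\mu=Ag-Ax_0$. ■

## 3. ESTIMATES FOR THE UNCONSTRAINED CASE

In view of (2.4), we have to estimate $(Sf,g)-(f,g)$ from above for $f,g\in C$. We divide $\Omega$ into cells of size about $\alpha^{1/\sigma}$. On a good cell a function is close to a polynomial, and two nonnegative functions of this kind must overlap. On a bad cell the function is controlled by its approximation error. Interactions between distant cells are handled by (M). A division into good and bad cells, combined with a Remez inequality, is familiar from Kovrijkine's proof of the Logvinenko–Sereda theorem [13].

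In Sections 3 and 4, $c$ denotes positive constants depending only on $T$, $\Omega$ and $s$.

Let $\Pi$ be the space of polynomials of degree $<\sigma$. Let $|u|_{\sigma,W}$ be the Sobolev–Slobodeckij seminorm of order $\sigma$ on a cube $W$ of side $\ell$. The Bramble–Hilbert lemma (cf. [7], also for noninteger $\sigma$) states that
$$\min_{P\in\Pi}\|u-P\|_W\le c\,\ell^\sigma|u|_{\sigma,W}. \tag{3.1}$$
By the Remez inequality [2], for each $\vartheta>0$ there is $b>0$ such that every $P\in\Pi$ satisfies $|P|\ge b\sup_W|P|$ on $W$ outside a set of measure at most $\vartheta\ell^d/4$. Hence, if $W,W'$ are cubes of side $\ell$ and $G\subset W\cap W'$ has measure $|G|\ge\vartheta\ell^d$, then
$$\|P\|_W\|P'\|_{W'}\le c_\vartheta\int_G|PP'|\qquad(P,P'\in\Pi). \tag{3.2}$$
The case $W=W'$, $P=P'$, together with (3.1), gives
$$\|u\|_W\le c_\vartheta\big(\|u\|_G+\ell^\sigma|u|_{\sigma,W}\big). \tag{3.3}$$

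Next we construct a partition of unity of mesh size $h\in(0,h_0]$, where $h_0\le1$ is sufficiently small. Fix a nonnegative $\chi\in C_0^\infty((-1,1)^d)$ whose integer translates sum to $1$. If $\Omega=\mathbb R^d$, let $\pi_h(t):=t$. Otherwise let
$$\pi_h(t):=t-h\,\zeta(r(t)/h)\,\nabla r(t).$$
Here $r$ is the signed distance to $\partial\Omega$, and $\zeta\in C_0^\infty(-1,1)$ satisfies $|\zeta|\le1$ and $\zeta(\tau)=\tau$ near $0$. Thus $\pi_h$ is the nearest point projection close to $\partial\Omega$, and the identity where $|r|\ge h$. Put
$$\chi_j(t):=\chi(\pi_h(t)/h-j),\qquad W_j:=hj+(-7h,7h)^d,\qquad Q_j:=W_j\cap\Omega,$$
keeping only those $j\in\mathbb Z^d$ for which $\chi_j\not\equiv0$ on $\Omega$.

The $\chi_j$ sum to $1$ on $\Omega$, are supported in $hj+[-2h,2h]^d$, and satisfy $|\partial^\beta\chi_j|\le c_\beta h^{-|\beta|}$. Every sum $\chi_M:=\sum_{j\in M}\chi_j$ is a cutoff. We write $i\sim j$ if $|i-j|_\infty\le4$. If $i\not\sim j$, the supports of $\chi_i$ and $\chi_j$ have distance at least $h$. If $i\sim j$, then $W_i\cap W_j$ contains a ball of radius $h$ centred in $\Omega$, so that
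$$|Q_i\cap Q_j|\ge h^d/c. \tag{3.4}$$

We extend each $u\in D$ to $H^\sigma(\mathbb R^d)$ by a fixed bounded extension operator and put $[u]_j:=h^\sigma|u|_{\sigma,W_j}$. Since the $W_j$ have bounded overlap,
$$\sum_j[u]_j^2\le c\,h^{2\sigma}\|Au\|^2. \tag{3.5}$$
Moreover, for every index set $M$,
$$h^{2\sigma}\|A(\chi_Mu)\|^2\le c\sum_{j\in M}\big(\|u\|_{Q_j}+[u]_j\big)^2. \tag{3.6}$$
To see this, dilate so that $h=1$. The map $(u_j)\mapsto\sum\chi_ju_j$ is bounded from $\ell^2(H^\sigma(\mathbb R^d))$ to $H^\sigma(\mathbb R^d)$, by the Leibniz rule for integer $\sigma$ and by interpolation otherwise. Apply it to extensions $u_j$ of $u|_{W_j}$, $j\in M$, and dilate back. This gives (3.6) with $\|u\|_{W_j}$ in place of $\|u\|_{Q_j}$. Now use (3.3) and (3.4).

Let $\eta\in(0,1)$. For $f\in C$ and $u\in D$ we put
$$a_j(f,u):=\|f-u\|_{Q_j}+[u]_j,$$
and call $j$ *good for $(f,u)$* if $a_j(f,u)<\eta\|f\|_{Q_j}$.

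**LEMMA 3.1.** *One can fix $\eta$, independently of $h$, so that the following holds. Let $f,g\in C$ and $u,v\in D$, and let $M$ and $J$ be the sets of good indices for $(f,u)$ and $(g,v)$, respectively. Then*

(a) $\displaystyle\sum_{i\in M,\,j\in J,\,i\sim j}\|f\|_{Q_i}\|g\|_{Q_j}\le c\,(f,g)$;

(b) $h^\sigma\|A(\chi_iu)\|\le c\|f\|_{Q_i}$ *for* $i\in M$;

(c) $\displaystyle\|(1-\chi_M)u\|+h^\sigma\|A((1-\chi_M)u)\|\le c\Big(\sum_{i\notin M}a_i(f,u)^2\Big)^{1/2}$.

*Proof.* Let $i\in M$, $j\in J$, $i\sim j$, and $G:=Q_i\cap Q_j$. By (3.1) there are $P,P'\in\Pi$ with
$$\|f-P\|_{Q_i}\le c\eta\|f\|_{Q_i},\qquad\|g-P'\|_{Q_j}\le c\eta\|g\|_{Q_j}.$$
If $c\eta\le1/2$, then (3.2), (3.4) and $fg\ge0$ yield
$$\int_Gfg\ge\int_G|PP'|-\int_G|fg-PP'|\ge(c'-c''\eta)\|f\|_{Q_i}\|g\|_{Q_j},$$
with $c',c''>0$ independent of $\eta$ and $h$. We fix $\eta$ so small that also $c''\eta\le c'/2$. Summation gives (a).

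For $i\in M$ we have $\|u\|_{Q_i}+[u]_i\le2\|f\|_{Q_i}$. For $i\notin M$ we have $\|u\|_{Q_i}+[u]_i\le(1+1/\eta)a_i(f,u)$. Hence (b) and (c) follow from (3.6) and the bounded overlap. ■

We record two consequences. For $a,b\in X$ write $\langle a,b\rangle:=(Aa,b)$ if $a\in D$, and $\langle a,b\rangle:=(a,Ab)$ if $b\in D$. In the situation of Lemma 3.1, let
$$N(a,b):=\sum_{i\in M,\,j\in J,\,i\sim j}\langle\chi_ia,\chi_jb\rangle .$$
If $|b|\le g+|v|$, then $\|\chi_jb\|\le3\|g\|_{Q_j}$ for $j\in J$. So (a) and (b) give $h^\sigma|N(u,b)|\le c(f,g)$, and the same holds with the roles of $(f,u)$ and $(g,v)$ exchanged. We now couple $h$ to $\alpha$ by
$$\alpha=\kappa h^\sigma,\qquad 0<\alpha\le\alpha_0:=\kappa h_0^\sigma,$$
and fix $\kappa>0$ so small that
$$\alpha|N(u,b)|\le\tfrac13(f,g),\quad \alpha|N(a,v)|\le\tfrac13(f,g)\qquad\text{if }|a|\le f+|u|,\ |b|\le g+|v|. \tag{3.7}$$

Secondly, suppose that $v=(I-S)g$. Then $\|g-v\|=\alpha\|Av\|=\|Sg\|$, so that $\sum_ja_j(g,v)^2\le c\|Sg\|^2$ by (3.5). Since $v_-\le|g-v|$, Lemma 3.1(c) implies
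$$\|g-\chi_Jv\|+\|v-\chi_Jv\|+\|(1-\chi_J)g\|+\|v_-\|+\alpha\|A(\chi_Jv)\|\le c\|Sg\|. \tag{3.8}$$

For infinite index sets, the expansions in $i$ and $j$ below are justified by (3.5) and (3.6), which show that $\sum_{i\in M}\chi_iu$ converges in $D$.

**PROPOSITION 3.2.** *Let (M) hold and $f\in D\cap C$. There are numbers $\rho_\alpha\le c\alpha\|Af\|$ with $\rho_\alpha=o(\alpha)$ such that, for all $g\in C$ and $0<\alpha\le\alpha_0$,*
$$\alpha(Af,g)\le(f,g)+c\big(\rho_\alpha+\|(\alpha Af-f/2)_+\|\big)\|Sg\|.$$

*Proof.* We apply Lemma 3.1 with $u:=f$ and $v:=(I-S)g$. Let $f_1:=(1-\chi_M)f$ and $\rho_\alpha:=(\sum_{i\notin M}[f]_i^2)^{1/2}$. This number does not depend on $g$, and $\rho_\alpha\le c\alpha\|Af\|$ by (3.5). We split
$$\alpha(Af,g)=\alpha(A(\chi_Mf),\chi_Jg)+\alpha(Af_1,\chi_Jg)+\alpha(Af,(1-\chi_J)g).$$

By (M), $(A(\chi_if),\chi_jg)\le0$ for $i\not\sim j$. Hence the first term is at most $\alpha N(f,g)\le(f,g)/3$.

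By Lemma 3.1(c) and (3.8), the second term is
$$\alpha(Af_1,\chi_J(g-v))+\alpha(f_1,A(\chi_Jv))\le c\rho_\alpha\|Sg\|.$$

Since $0\le(1-\chi_J)g\le g$, the third term is at most $(f,g)/2+c\|(\alpha Af-f/2)_+\|\,\|Sg\|$, again by (3.8).

It remains to show that $\sum_{i\notin M}|f|^2_{\sigma,W_i}\to0$ as $h\to0$. If $\sigma$ is not an integer, this sum is bounded by a multiple of the Slobodeckij double integral of $f$ over $\{|t-t'|\le14\sqrt d\,h\}$, which tends to $0$.

If $\sigma$ is an integer, the sum is at most $c\int_U|\nabla^\sigma f|^2$, where $U:=\bigcup_{i\notin M}W_i$. By the definition of $M$,
$$\|f\|_{U\cap\Omega}\le\rho_\alpha/\eta\to0 .$$
Thus, for each $\varepsilon>0$, the measure of $\{t\in U\cap\Omega:f(t)>\varepsilon\}$ tends to $0$, as does that of $U\setminus\Omega$. Moreover, $\nabla^\sigma f=0$ a.e. on $\{f=0\}$. Therefore
$$\limsup_{h\to0}\int_U|\nabla^\sigma f|^2\le\int_{\{0<f\le\varepsilon\}}|\nabla^\sigma f|^2,$$
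and we let $\varepsilon\to0$. ■

In the next proposition no smoothness of $f$ is needed.

**PROPOSITION 3.3.** *Let (M) and (K) hold. Then, for all $f,g\in C$ and $\alpha>0$,*
$$(Sf,g)\le(f,g)+c\,\|Sf\|\,\|Sg\|.$$

*Proof.* For $\alpha>\alpha_0$ this follows from $\|g\|\le(1+\|T\|^2/\alpha_0)\|Sg\|$. So let $\alpha\le\alpha_0$. We apply Lemma 3.1 with $u:=(I-S)f$ and $v:=(I-S)g$, and put $\tilde u:=\chi_Mu$, $\tilde v:=\chi_Jv$. The analogue of (3.8) holds for $f$, $u$ and $M$. By (2.1), $(S\tilde u,g)=\alpha(A\tilde u,v)$. Hence
$$\begin{aligned}(Sf,g)&=(f-\tilde u,Sg)+\alpha(A\tilde u,v-\tilde v)+\alpha(A\tilde u,\tilde v)\\&\le c\|Sf\|\|Sg\|+\alpha(A\tilde u,\tilde v).\end{aligned} \tag{3.9}$$

Define
$$m(t,t'):=\sum_{i\in M,\,j\in J,\,i\not\sim j}\chi_i(t')\chi_j(t),\qquad F(a,b):=\iint m(t,t')k(t,t')a(t')b(t)\,dt'\,dt .$$
We have $0\le m\le1$, and $m=0$ for $|t-t'|<h$. Therefore (K) and Schur's test give
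$$\alpha|F(a,b)|\le c\,\alpha h^{-\sigma}\|a\|\|b\|\le c\|a\|\|b\|. \tag{3.10}$$
If $a$ or $b$ lies in $D$, then (K) also gives
$$\langle\chi_Ma,\chi_Jb\rangle=N(a,b)+F(a,b). \tag{3.11}$$

The functions $u$ and $v$ may change sign. However, $k\le0$ implies $F(u+u_-,v+v_-)\le0$. Expanding this inequality and using (3.11) three times, we get
$$\begin{aligned}(A\tilde u,\tilde v)\le{}&N(u,v)+N(u,v_-)+N(u_-,v)\\&-(A\tilde u,\chi_Jv_-)-(\chi_Mu_-,A\tilde v)-F(u_-,v_-).\end{aligned}$$
We multiply by $\alpha$. By (3.7), the first three terms contribute at most $(f,g)$. By (3.8) and (3.10), the last three contribute at most $c\|Sf\|\|Sg\|$. The assertion now follows from (3.9). ■

*Remark 3.4.* Proposition 3.3 with $c=0$ would say that $I-S$ maps $C$ into itself, so that $x_{\alpha,C}=x_\alpha$. By the Beurling–Deny criterion (cf. [6, Section 1.3]), this holds for all $\alpha$ only if the domain of $A^{1/2}$ is invariant under $u\mapsto|u|$. That is impossible for $s\ge3/2$, since this domain contains $C_0^\infty(\Omega)$ and lies in $H^s(\Omega)$. Condition (M) retains only the off-diagonal part of the Beurling–Deny criterion, and it is satisfied by operators of arbitrarily high order.

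## 4. CONVERGENCE RATES IN THE CONSTRAINED CASE

We first show that, under (M), the constraint does not affect the leading term of the error.

**THEOREM 4.1.** *Let (M) hold and $x_0=T^*Tw\in C$. Then*
$$\|x_{\alpha,C}-x_0\|\le c\,\alpha\|w\|\quad\text{for all }\alpha>0,$$
*and $\|x_{\alpha,C}-x_\alpha\|=o(\alpha)$. In particular, $(x_{\alpha,C}-x_0)/\alpha\to-w$ in $X$.*

*Proof.* For $\alpha>\alpha_0$ the estimate follows from $\|e_\alpha\|\le2\|x_0\|\le2\|T\|^2\|w\|$. For $\alpha\le\alpha_0$ we apply Proposition 3.2 with $f=x_0$, and put
$$\omega_\alpha:=\rho_\alpha+\|(\alpha w-x_0/2)_+\|\le c\alpha\|w\|.$$
By (2.1), $(Sx_0,g_\alpha)=\alpha(w,g_\alpha)-\alpha(w,Sg_\alpha)$. Hence (2.4) gives
$$\|Sg_\alpha\|^2\le c\,\omega_\alpha\|Sg_\alpha\|-\alpha(w,Sg_\alpha). \tag{4.1}$$
Thus $\|Sg_\alpha\|\le c\alpha\|w\|$. Since $e_\alpha=Sg_\alpha-\alpha(I-S)w$, the first assertion follows.

Now let $\mu$ be a weak limit of $e_{\alpha_n}/\alpha_n$ with $\alpha_n\to0$, and let $g$ be as in Lemma 2.3. Since $(x_0,g)=0$, Proposition 3.2 yields
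$$\alpha(w,g)\le c\,\omega_\alpha\|Sg\|\le c\,\alpha^2\|w\|\|Ag\|$$
for all small $\alpha$. So $(Ag,g)\le(w,g)\le0$, that is, $g=0$ and $\mu=-w$.

This has two consequences. First, $e_\alpha/\alpha\to-w$ weakly, and hence $Sg_\alpha/\alpha\to0$ weakly. Secondly, $w\le0$ a.e. on $\{x_0=0\}$ by Lemma 2.3, and hence $\omega_\alpha=o(\alpha)$ by dominated convergence. Therefore the right-hand side of (4.1) is $o(\alpha^2)$. ■

**THEOREM 4.2.** *Let (M) and (K) hold. Then (1.1) holds with a constant independent of $x_0$ and $\alpha$.*

*Proof.* By (2.4) and Proposition 3.3, $\|Sg_\alpha\|^2\le c\|Sx_0\|\|Sg_\alpha\|$. This means that $\|x_{\alpha,C}-x_\alpha\|\le c\|x_\alpha-x_0\|$. ■

In the unconstrained case, $x_0\in R((T^*T)^\nu)$ with $0<\nu<1$ implies $\|x_\alpha-x_0\|=o(\alpha^\nu)$ (cf. [8, 11]). Together with (2.3) we obtain:

**COROLLARY 4.3.** *Let (M) hold and $x_0\in C$.*

(a) *If $x_0\in R(T^*T)$ and $\alpha\sim\delta^{2/3}$, then $\|x^\delta_{\alpha,C}-x_0\|=O(\delta^{2/3})$.*

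(b) *Let (K) hold as well, and let $x_0\in R((T^*T)^\nu)$, $0<\nu<1$. Then $\|x_{\alpha,C}-x_0\|=o(\alpha^\nu)$. If $\alpha\sim\delta^{2/(2\nu+1)}$, then $\|x^\delta_{\alpha,C}-x_0\|=O(\delta^{2\nu/(2\nu+1)})$.*

## 5. NECESSITY OF THE MINIMUM PRINCIPLE

From now on constants may also depend on $x_0$. We need sets of positive measure which carry no Sobolev function. Such sets are well known (cf. [12]); we include a short construction.

**LEMMA 5.1.** *Every set $G\subset\Omega$ of positive measure contains a compact set $Z$ of positive measure such that $g=0$ is the only element of $H^\sigma(\Omega)$ vanishing a.e. outside $Z$.*

*Proof.* We may assume that $G$ is compact. Let $\tau:=\min(\sigma,1/2)$. For $n\ge1$ divide $\mathbb R^d$ into cubes $W$ of side $\ell_n:=2^{-n/\tau}$. Let $O_n$ be the union of the concentric open cubes of volume $\varepsilon2^{-n}\ell_n^d$. For small $\varepsilon>0$, the compact set $Z:=G\setminus\bigcup_nO_n$ has positive measure.

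Let $g\in H^\sigma(\Omega)$ vanish a.e. outside $Z$. Its extension by zero lies in $H^\tau(\mathbb R^d)$ and vanishes on $O_n$. So for every cube $W$ of the $n$th division,
$$\varepsilon2^{-n}\ell_n^d\|g\|_W^2\le\iint_{W\times W}|g(t)-g(t')|^2\,dt\,dt'\le c\,\ell_n^{d+2\tau}|g|^2_{\tau,W}.$$
Summation gives $\|g\|^2\le c\,\varepsilon^{-1}2^{-n}|g|^2_{\tau,\mathbb R^d}$ for all $n$. ■

To treat all parameter choices at once, we consider
$$E(\delta):=\sup_{\|y_\delta-y\|\le\delta}\ \inf_{\alpha>0}\|x^\delta_{\alpha,C}-x_0\|.$$
The next lemma adapts the saturation argument of [11]. Oscillating test functions take the place of singular functions.

**LEMMA 5.2.** *Let $x_0=T^*Tw\in C$ be bounded below by a positive constant on some ball. There are $c_1,c_2,\varepsilon_0>0$ with the following property. If $\delta^{2/3}\le\varepsilon\le\varepsilon_0$ and $E(\delta)<\varepsilon$, then $\|e_\alpha\|\le c_2\varepsilon$ for some $\alpha\ge c_1\delta^2/\varepsilon^2$.*

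*Proof.* Fix $\theta\in C_0^\infty(\Omega)$ with $0\le\theta\le x_0$ and $\theta\ne0$. For small $\tau>0$ let $\psi(t):=\theta(t)\cos(\tau^{-1/s}t_1)$. Then $1/c\le\|\psi\|\le c$ and $\|A\psi\|\le c\tau^{-2}$. By duality,
$$\|T^*T\psi\|\le c\|\psi\|_{H^{-\sigma}(\mathbb R^d)}\le c\tau^2 .$$
From $\|\psi\|^2=(T\psi,TA\psi)\le\|T\psi\|(A\psi,\psi)^{1/2}$ we get $\|T\psi\|\ge\tau/c$.

Let $\xi:=T\psi/\|T\psi\|$ and $y_\delta:=y+\delta\xi$. There is $\alpha>0$ such that $e:=x^\delta_{\alpha,C}-x_0$ satisfies $\|e\|<\varepsilon$. Inserting $z=x_0+\psi\in C$ into (2.2), we find
$$\delta\|T\psi\|\le(e+\alpha w,T^*T\psi)+\alpha(e,\psi)+(\delta\xi-\alpha Tw,Te)-\|Te\|^2 .$$
Hence, with a constant $c_3\ge1$ independent of $\tau,\alpha,\delta,\varepsilon$,
$$\delta\tau\le c_3\big(\varepsilon\tau^2+\delta^2+\alpha\tau^2+\alpha\varepsilon+\alpha^2\big).$$

We choose $\tau:=\delta/(4c_3\varepsilon)$, so that $\tau^2\le\varepsilon\le\varepsilon_0$. If $\varepsilon_0$ is small, the first two terms on the right contribute at most $\delta\tau/2$. It follows that $2\varepsilon\tau^2\le2\alpha\varepsilon+\alpha^2$. Distinguishing the cases $\alpha\le\varepsilon$ and $\alpha>\varepsilon$, we get $\alpha\ge2\tau^2/3$. Now (2.3) yields $\|e_\alpha\|\le\varepsilon+\delta\alpha^{-1/2}\le c_2\varepsilon$. ■

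**PROPOSITION 5.3.** *If (M) fails, there is $x_0\in R(T^*T)\cap C$ with*
$$\lim_{\alpha\to0}\frac{\|x_{\alpha,C}-x_0\|}{\alpha}=\infty,\qquad\lim_{\delta\to0}\frac{E(\delta)}{\delta^{2/3}}=\infty .$$

*Proof.* There is $u\in D\cap C$ such that $G:=\{Au>0\}\setminus\operatorname{supp}u$ has positive measure. Choose $Z\subset G$ by Lemma 5.1. Choose nonnegative $\theta_n\in C_0^\infty(\Omega\setminus Z)$ such that the sets $\{\theta_n>0\}$ cover $\Omega\setminus Z$. For sufficiently small $\varepsilon_n>0$, the series
$$x_0:=u+\sum_n\varepsilon_n\theta_n$$
converges in $D$, and $\int_ZAx_0>0$. Up to a null set, $\{x_0=0\}=Z$.

Suppose that $e_{\alpha_n}/\alpha_n$ is bounded for a sequence $\alpha_n\to0$. After passing to a subsequence we can apply Lemma 2.3. The function $g$ of that lemma vanishes a.e. outside $Z$, so $g=0$. Hence $-Ax_0=\mu\ge0$ a.e. on $Z$, a contradiction.

Suppose that $E(\delta_n)<L\delta_n^{2/3}$ for some $L\ge1$ and $\delta_n\to0$. Lemma 5.2 provides $\alpha_n\ge c_1L^{-2}\delta_n^{2/3}$ with $\|e_{\alpha_n}\|\le c_2L\delta_n^{2/3}$. Then $\alpha_n\to0$ by (2.5), and $e_{\alpha_n}/\alpha_n$ is bounded. This has just been excluded. ■

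We can now state the main result.

**THEOREM 5.4.** *Let $T$ be smoothing of order $s>0$, and let $C$ be the cone of nonnegative functions. The following are equivalent.*

(i) *Condition (M) holds.*

(ii) *There is $c$ such that $\|x_{\alpha,C}-x_0\|\le c\alpha\|w\|$ for all $x_0=T^*Tw\in C$ and all $\alpha>0$.*

(iii) *$\|x_{\alpha,C}-x_\alpha\|=o(\alpha)$ for every $x_0\in R(T^*T)\cap C$.*

(iv) *$\liminf_{\alpha\to0}\|x_{\alpha,C}-x_0\|/\alpha<\infty$ for every $x_0\in R(T^*T)\cap C$.*

(v) *$E(\delta)=O(\delta^{2/3})$ for every $x_0\in R(T^*T)\cap C$.*

*If (K) holds, they are also equivalent to:*

(vi) *There is $c$ such that $\|x_{\alpha,C}-x_0\|\le c\|x_\alpha-x_0\|$ for all $x_0\in C$ and all $\alpha>0$.*

*Proof.* By Section 4, (i) implies (ii), (iii) and (v), and under (K) also (vi). Each of (ii), (iii) and (vi) implies (iv), by (2.1). By Proposition 5.3, each of (iv) and (v) implies (i). ■

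## 6. EXAMPLES

**EXAMPLE 6.1** (numerical differentiation). Let $X=Y=L^2(0,1)$, $m\in\mathbb N$, and
$$Tx(t):=\frac1{(m-1)!}\int_0^t(t-t')^{m-1}x(t')\,dt' .$$
Then $Au=(-1)^mu^{(2m)}$ on
$$D=\{u\in H^{2m}(0,1):u^{(j)}(1)=u^{(m+j)}(0)=0\text{ for }0\le j<m\}.$$
Cutoffs are constant near $0$ and near $1$, so $T$ is smoothing of order $m$. Since $A$ is local, (i)–(vi) hold for every $m$.

**EXAMPLE 6.2** (source problem). Let $\Omega$ be bounded and $Y=X$. Let $Tx$ be the solution $z$ of $-\Delta z=x$ with $z=0$ on $\partial\Omega$. Then $A=\Delta^2$ on
$$D=\{u\in H^4(\Omega):u=\Delta u=0\text{ on }\partial\Omega\}.$$
For $u\in D$ and a cutoff $\chi$ we have $\Delta(\chi u)=2\nabla\chi\cdot\nabla u=0$ on $\partial\Omega$, because $\nabla u$ is normal and $\nabla\chi$ is tangential there. So $T$ is smoothing of order $2$, and (i)–(vi) hold in every dimension.

We turn to operators on $L^2(\mathbb R^d)$ with $T^*T=(I-\Delta)^{-s}$. Examples are the Bessel potential $(I-\Delta)^{-s/2}$ and, for $d=1$, convolution with the Gamma density $t_+^{s-1}\exp(-t)/\Gamma(s)$. The sign alternation used in the next proof is classical. Abatangelo, Jarohs and Saldaña [1] used it to disprove maximum principles for $(-\Delta)^s$.

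**COROLLARY 6.3.** *Let $\Omega=\mathbb R^d$ and $T^*T=(I-\Delta)^{-s}$. Then (i)–(vi) all hold if $s\in(0,1]\cup[2,3]\cup[4,5]\cup\cdots$, and they all fail if $s\in(1,2)\cup(3,4)\cup\cdots$.*

*Proof.* For integer $s$ the operator $A$ is local. Otherwise we apply the formula
$$\Gamma(-s)\lambda^s=\int_0^\infty\Big(\exp(-\tau\lambda)-\sum_{0\le n<s}\frac{(-\tau\lambda)^n}{n!}\Big)\frac{d\tau}{\tau^{s+1}}$$
to $I-\Delta$. The polynomial terms are local. Hence (K) holds with kernel $k(t-t')$, where
$$k(t)=\frac1{\Gamma(-s)}\int_0^\infty(4\pi\tau)^{-d/2}\exp\Big(-\tau-\frac{|t|^2}{4\tau}\Big)\frac{d\tau}{\tau^{s+1}}. \tag{6.1}$$
Finally, $\Gamma(-s)<0$ exactly if the integer part of $s$ is even. ■

The solution in Proposition 5.3 has an irregular set of zeros. We finally show that, for the second range of $s$ and $d=1$, a power of $\alpha$ is lost already when $x_0$ is a multiple of a Gamma density.

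**PROPOSITION 6.4.** *Let $\Omega=\mathbb R$, $T^*T=(I-\Delta)^{-s}$ and $s\in(1,2)\cup(3,4)\cup\cdots$. Let $x_0(t):=t_+^\gamma\exp(-t)$ with $\gamma>2s-1/2$. Then $x_0\in R(T^*T)$, but there is $c>0$ such that, for all small $\alpha$ and $\delta$,*
$$\|x_{\alpha,C}-x_0\|\ge c\,\alpha^{(2\gamma+1)/(2\gamma+2s)},\qquad E(\delta)\ge c\,\delta^{(2\gamma+1)/(3\gamma+s+1)} .$$

*Proof.* The Fourier transform of $x_0$ is a multiple of $(1+i\xi)^{-\gamma-1}$. So $x_0\in H^{2s}$, and $x_0'\in H^s$ because $s>1$. On $H^s$ we use the inner product $\langle a,b\rangle=(A^{1/2}a,A^{1/2}b)$. Let
$$p:=-\alpha^{-1}T^*Te_\alpha=x_{\alpha,C}-g_\alpha,\qquad q_\alpha:=x_0-p=g_\alpha-e_\alpha .$$
By Lemma 2.2, $p_+=x_{\alpha,C}$ and $p_-=g_\alpha$, so that $\alpha Ap+p_+=x_0$. Since $(Ap,p')=(p_+,p')=0$, we get $(x_0',p)=0$. Using $(x_0',x_0)=\langle x_0',x_0\rangle=0$, we conclude that
$$(x_0',g_\alpha)=(x_0',e_\alpha)=\alpha\langle x_0',q_\alpha\rangle. \tag{6.2}$$

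We first bound (6.2) from below. We have $\alpha\langle p,q_\alpha\rangle=\|e_\alpha\|^2+(x_0,g_\alpha)\ge0$. Hence $\langle q_\alpha,q_\alpha\rangle\le\langle x_0,q_\alpha\rangle$, and $q_\alpha$ is bounded in $H^s$. Let $q$ be a weak limit along a sequence $\alpha_n\to0$. It is also the weak limit of $g_{\alpha_n}$ in $L^2$, so $q\ge0$ and $q=0$ on $(0,\infty)$.

By (6.1), $k$ and $k'$ are positive on $(-\infty,0)$. Hence $Ax_0=k*x_0$ and $(Ax_0)'=k'*x_0$ are positive there. For every nonnegative $\theta\in C_0^\infty(-\infty,0)$ with $\theta\ne0$,
$$\langle q_\alpha,\theta\rangle=(Ax_0+e_\alpha/\alpha,\theta)\ge(Ax_0,\theta)>0,\qquad\langle x_0',\theta\rangle=\int(k'*x_0)\,\theta .$$
The first relation shows that $q\neq0$. By shifting, truncating and mollifying, we can approximate $q$ in $H^s$ by such functions $\theta$. The second relation and Fatou's lemma then give $\langle x_0',q\rangle>0$. As this holds for every weak limit $q$, (6.2) implies, for small $\alpha$,
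$$\alpha\le c\,(x_0',g_\alpha),\qquad\alpha\le c\|e_\alpha\|. \tag{6.3}$$

Now we bound $(x_0',g_\alpha)$ from above. Define $\ell$ by $\ell^{\gamma+1/2}=\exp(\gamma+1)\|e_\alpha\|$, so that $\ell\to0$ as $\alpha\to0$. On $G:=\{t>0:p(t)<0\}$ we have $e_\alpha=-x_0$, whence $\|x_0\|_G\le\|e_\alpha\|$. This gives $|G\cap(\ell,\gamma+1)|\le\ell$, and so $|G\cap(0,\gamma+1)|\le2\ell$.

Cover $(0,\gamma)$ by nonoverlapping intervals of length $3\ell$ contained in $(0,\gamma+1)$. On at least a third of each interval, $q_\alpha=-e_\alpha$. By (3.3) and the second inequality in (6.3),
$$\|g_\alpha\|_{(0,\gamma)}\le c\big(\|e_\alpha\|+\ell^{2s}\|Aq_\alpha\|\big)\le c\,\ell^{\gamma+1/2}(1+\ell^{2s}/\alpha).$$
Outside $(0,\gamma)$ we have $x_0'\le0$, and on $(0,\gamma)$ we have $0\le x_0'\le\gamma x_0/t$. Splitting at $t=\ell$, we get
$$\|x_0'\|_{G\cap(0,\gamma)}\le c\,\ell^{\gamma-1/2}+\gamma\|e_\alpha\|/\ell\le c\,\ell^{\gamma-1/2}.$$
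Since $g_\alpha=0$ on $(0,\infty)\setminus G$, the first inequality in (6.3) yields
$$\alpha\le c\big(\ell^{2\gamma}+\ell^{2\gamma+2s}/\alpha\big).$$
As $\gamma>s$, it follows that $\alpha\le c\,\ell^{\gamma+s}$. Thus $\|e_\alpha\|\ge c\,\alpha^\nu$ with $\nu:=(2\gamma+1)/(2\gamma+2s)<1$.

Finally, we apply Lemma 5.2 with $\varepsilon:=2\max(E(\delta),\delta^{2/3})$, which tends to $0$ by (2.3). The resulting $\alpha$ is small by (2.5). Hence $\varepsilon\ge c(\delta/\varepsilon)^{2\nu}$, that is, $\varepsilon\ge c\,\delta^{2\nu/(2\nu+1)}$. This exponent is smaller than $2/3$, so the same lower bound holds for $E(\delta)$ when $\delta$ is small. ■

For instance, let $x_0(t)=t_+^4\exp(-t)$. The unconstrained rate is $O(\alpha)$ for each of $s=1$, $s=3/2$ and $s=2$. The constrained rate is $O(\alpha)$ for $s=1$ and $s=2$, but no better than $\alpha^{9/11}$ for $s=3/2$.

We do not claim that the exponents in Proposition 6.4 are sharp, and we do not know whether (K) can be omitted in Theorem 4.2.
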